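# A tight exponential lower bound for signal temporal logic trees with top-layer disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal temporal logic tree (sTLT) reduces a nested signal temporal logic (STL) specification to set invariance conditions, one per temporal operator. We ask how many such conditions are needed if no satisfying trajectory is to be lost. We first show that every formula built from predicates, conjunction, "eventually" and "always" can be rewritten so that its sTLT is exact and has a single branch, provided that all paths through an "eventually" node share one time offset. For a family with $d$ nested always–eventually pairs, one predicate and fixed time bounds, this tree has $2^{d+1}-2$ leaves. Our main result is that, on a scalar integrator, no single-branch encoding whose activation times obey difference constraints can use fewer conditions. The bound holds for exact encodings whose sets are finite unions of closed intervals. It also holds for sound encodings by upward half-lines that need only accept trajectories of robustness at least $1/2$. For a related family of size $O(d^3)$, a top-layer disjunction of any number of such branches saves at most a factor of two. With the same margin and disjunctions allowed below conjunctions, size $2^{O(\log^2 d)}$ suffices.

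## I. Introduction

Signal temporal logic (STL) [1] describes the behavior of dynamical systems over dense time, and it is widely used to specify robotic tasks. In discrete time, control synthesis under STL can be posed as a mixed-integer program [2], [3]. In continuous time, a common approach is to translate the formula into conditions of the form "stay in this set during this interval" and to enforce each of them with a control barrier function (CBF) [4].

Yu, Tan and Dimarogonas [5] extended this approach to nested formulas through the signal temporal logic tree (sTLT). Their scheme moves all disjunctions to the top of the formula, selects one branch, and designs one CBF for each temporal operator in that branch. Their Theorem 1 states that the tree, which has linear size, is equivalent to the formula for a class containing all formulas without disjunction or "until". This equivalence fails when "eventually" occurs under "always" (see Example 1).

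Later work treats such nestings through repeated visits. In [6], the number of repetitions is fixed in advance. A modified sTLT with additional rewriting rules is used in [7]. Rousseas and Dimarogonas [8] point out that [5] can be conservative. They obtain necessary and sufficient conditions by leaving the number of repetitions free, with a new repetition index for each always–eventually pair. Most recently, [9] gives a sound disjunctive normal form with timing parameters. When an inner formula is copied for every visit, the number of conditions multiplies with each level of nesting. We are not aware of a result that decides whether this growth is necessary.

Our tools come from logic and complexity theory. Exact rewritings of metric temporal operators appear in [10], [11], with "until" available in the target language. Exponential size bounds for conjunctive queries in other settings appear in [12], [13]. As in the product constructions of [13], we use a few examples to force a large query. The closure of difference constraints under maximum and minimum is classical (cf. [14]). Our last construction adapts the interval argument for planar monotone circuits [15], whose connection with temporal logic was used in [16], and combines it with the Karchmer–Wigderson theorem [17].

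We make three contributions.

1. We rewrite every formula without disjunction or "until" so that its sTLT, read with shared offsets, is exact and has one branch (Theorem 1).
2. We prove that on a family with $2d$ temporal operators the resulting number of conditions, $2^{d+1}-2$, is exactly optimal (Theorem 2). The comparison class consists of all admissible single-branch encodings (Definition 3). These may tie their activation times by arbitrary difference constraints, so they may share subtasks and contain cycles. On a second family, admissible encodings with many branches save at most a factor of two (Theorem 3).
3. We show that, for integer time bounds, Lipschitz predicate signals and a positive robustness margin, trees with unrestricted disjunctions can have size quasi-polynomial in the formula size and the number of sampling instants (Theorem 4). The exponential cost is therefore tied to keeping disjunctions at the top.

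Section II fixes the setting and states the encoding problem. Section III contains the constructions and the lower bounds. Section IV works through two cases, and Section V concludes.

## II. Preliminaries and Problem Formulation

**Notation.** Let $\mathbb N=\{0,1,\dots\}$. Sums of sets are Minkowski sums. The distance from $t$ to a set $V$ is $\operatorname{dist}(t,V)$, with $\operatorname{dist}(t,\emptyset)=\infty$. Boldface letters denote trajectories of a time-invariant system $\dot x=f(x,u)$ with measurable inputs $u(t)\in U$. The lower bounds use only the scalar integrator and one predicate:
$$\dot x=u,\qquad |u|\le 1,\qquad \mu=(x\ge 0).\tag{1}$$

### A. Signal temporal logic

We consider the formulas
$$\varphi::=\mu\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid \mathsf F_{[a,b]}\varphi\mid \mathsf G_{[a,b]}\varphi,\tag{2}$$
where $0\le a\le b<\infty$ and $\mu=(g_\mu(x)\ge0)$ with $g_\mu$ continuous. The *width* of a temporal operator is $b-a$. The *horizon* of a formula is the largest sum of upper time bounds along a path of its syntax tree.

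The robustness $\rho(\varphi,\boldsymbol x,t)$ [18] equals $g_\mu(\boldsymbol x(t))$ for a predicate. It takes a minimum at $\wedge$ and a maximum at $\vee$. At $\mathsf G_{[a,b]}$ and $\mathsf F_{[a,b]}$ it takes the minimum and the maximum over $[t+a,t+b]$, respectively. It is continuous in $t$, and $(\boldsymbol x,t)\models\varphi$ if and only if $\rho(\varphi,\boldsymbol x,t)\ge0$. In particular, the times at which a formula holds form a closed set. When no time is mentioned, $t=0$ is meant.

### B. Signal temporal logic trees

The sTLT of a formula [5] is its syntax tree with a *set node* $\mathbb X_\psi$ for each subformula $\psi$.

- A predicate has the set $\{g_\mu\ge0\}$.
- Conjunction and disjunction give the intersection and the union.
- $\mathsf F_{[a,b]}\psi$ gives the states from which some input reaches $\mathbb X_\psi$ at some time in $[a,b]$.
- $\mathsf G_{[a,b]}\psi$ gives the states from which some input keeps the state in $\mathbb X_\psi$ throughout $[a,b]$.

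A *temporal fragment* is a temporal operator together with its child set node. A *branch* is obtained by keeping one child of each $\vee$ node.

**Definition 1 (sTLT semantics).** A *time coding* of a branch selects one offset $\tau\in[a,b]$ for each node $\mathsf F_{[a,b]}$. It assigns intervals to the set nodes, starting from $[0,0]$ at the root. A Boolean operator passes its interval on unchanged, $\mathsf F_{[a,b]}$ adds $\tau$, and $\mathsf G_{[a,b]}$ adds $[a,b]$. The tree *accepts* $\boldsymbol x$ if, for some branch and time coding, $\boldsymbol x$ stays in each set node of the branch throughout its interval.

**Remark 1.** Definitions 13 and 14 of [5] let each root-to-leaf path choose its own offsets. That reading is unsound. For (1), consider $\mathsf F_{[0,2]}(\mathsf F_{[2,2]}\mu\wedge\mathsf F_{[4,4]}\mu)$ and $\boldsymbol x(t)=-\min\{1,|t-4|\}$. All non-leaf sets contain $[-2,\infty)$, and the two paths are satisfied with outer offsets $2$ and $0$. The formula is false, because $\mu$ holds at only one instant. We therefore share offsets, as the controller of [5] does when it assigns one start time to each set node.

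**Example 1.** Our running example is the family
$$\varphi_1=\mathsf G_{[0,10]}\mathsf F_{[130,160]}\,\mu,\qquad \varphi_{d+1}=\mathsf G_{[0,10]}\mathsf F_{[130,160]}(\mu\wedge\varphi_d).\tag{3}$$
The trajectory $\boldsymbol x(t)=-\min\{1,|t-150|\}$ satisfies $\varphi_1$. The sTLT of $\varphi_1$ rejects it under either reading, since its leaf requires $\mu$ on an interval of length $10$.

### C. Timed networks

We prove the lower bounds for a class larger than trees, based on the simple temporal networks of [19].

**Definition 2 (Network and encoding).** A *network* of size $n$ consists of

- an initial set $X_0$;
- finitely many time variables $t_0=0,t_1,t_2,\dots$ and finitely many constraints of the form $t_j-t_i\le c$;
- $n$ *conditions* $(X_k,i_k,j_k)$, $1\le k\le n$, such that the constraints imply $0\le t_{i_k}\le t_{j_k}$.

It *accepts* $\boldsymbol x$ if $\boldsymbol x(0)\in X_0$ and the constraints have a solution for which
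$$\boldsymbol x(t)\in X_k\quad\text{for all }t\in[t_{i_k},t_{j_k}],\ 1\le k\le n.$$
An *encoding* is a finite list of networks, called its *branches*. It accepts a trajectory if some branch does. Its size is the sum of the sizes of its branches.

Set nodes of an sTLT branch that are joined by Boolean operators have the same interval, so they can be intersected into one condition. Hence an sTLT with $\vee$ only in its top layers is an encoding whose size is its number of temporal fragments. This is the number of CBFs designed in [5].

### D. Problem formulation

A tree or an encoding is *sound* for $\varphi$ if every trajectory it accepts satisfies $\varphi$. It is *$\varepsilon$-complete* if it accepts every trajectory with robustness at least $\varepsilon$. It is *exact* if it is sound and $0$-complete.

**Definition 3 (Admissible encoding).** An encoding of $\varphi$ for (1) is *admissible* if one of the following holds.

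- (A) It is exact, and each $X_k$ is a finite union of closed, possibly unbounded, intervals.
- (B) It is sound and $\frac12$-complete, and each $X_k$ is $\mathbb R$ or a half-line $[c,\infty)$.

Case (A) allows sets unrelated to $\mu$. Case (B) covers tightened or relaxed copies of $\mu$ and all set nodes computed from them.

**Problem 1.** Construct an exact sTLT for each disjunction-free formula (2), and determine whether admissible encodings can always be made substantially smaller.

## III. Solving the Encoding Problem

Section III-A constructs exact trees. Section III-B introduces the test trajectories. The lower bounds for one branch and for several branches follow in Sections III-C and III-D. Section III-E treats disjunctions below the top layers.

### A. An exact sTLT and its construction

**Lemma 1.** If $\mathsf G$ is applied only to predicates in $\varphi$, then the sTLT of $\varphi$ is exact. It remains exact when the conditions at non-leaf nodes are dropped.

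*Proof.* All non-leaf intervals are single instants. Choosing a branch and a time coding amounts to choosing a disjunct for each $\vee$ and a witness time for each $\mathsf F$. Thus $\varphi$ holds if and only if some choice meets the leaf conditions. In that case every subformula in the branch holds on its interval.

It remains to note that $(\boldsymbol x,t)\models\psi$ implies $\boldsymbol x(t)\in\mathbb X_\psi$. This follows by induction on $\psi$, using the input that generates $\boldsymbol x$ after time $t$. ∎

The following identity removes an "always" standing above an "eventually" without introducing a disjunction.

**Lemma 2.** Let $T=b-a$ satisfy $2T\le c'-c$. For every formula $\psi$ in (2),
$$\mathsf G_{[a,b]}\mathsf F_{[c,c']}\psi\ \equiv\ \mathsf F_{[a,b]}\big(\mathsf F_{[c,c'-T]}\psi\wedge\mathsf F_{[c+T,c']}\psi\big).\tag{4}$$

*Proof.* It suffices to consider time $0$. Let $A$ and $B$ be the sets of times in $[a,b]$ at which $\mathsf F_{[c,c'-T]}\psi$ and $\mathsf F_{[c+T,c']}\psi$ hold, respectively. The right side of (4) says that $A\cap B\neq\emptyset$.

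Suppose that $s\in A\cap B$, and let $t\in[a,b]$. The window $t+[c,c']$ contains $s+[c,c'-T]$ if $t\le s$, and it contains $s+[c+T,c']$ if $t\ge s$. Hence the left side holds.

Conversely, suppose that the left side holds. Since $c+T\le c'-T$, we have $A\cup B=[a,b]$. Since $a+[c+T,c']=b+[c,c'-T]$, we have $a\in B$ if and only if $b\in A$. If one of the two sets were empty, the other would be $[a,b]$, contradicting this equivalence. So $A$ and $B$ are nonempty closed sets covering an interval, and they intersect. ∎

Consider an $\mathsf F$ node of width $w>0$. Let $T$ be the total width of the $\mathsf G$ nodes met when walking upward from it, until another $\mathsf F$ node of positive width is reached or the path ends. Its *multiplicity* is $2\lceil 2T/w\rceil$ if $T>0$, and $1$ otherwise.

**Theorem 1.** Every disjunction-free formula $\varphi$ in (2) is equivalent to a disjunction-free formula $\varphi^\flat$ whose sTLT is exact for every system. The number of leaves arising from a predicate occurrence in $\varphi$ is the product of the multiplicities above it. The leaves alone form an exact network.

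*Proof.* By induction on $\psi$, we define a formula $R(\psi,I)$ equivalent to $\mathsf G_I\psi$ in which $\mathsf G$ is applied only to predicates. We write $\psi^\flat=R(\psi,[0,0])$. Set
$$R(\mu,I)=\mathsf G_I\mu,\qquad R(\psi_1\wedge\psi_2,I)=R(\psi_1,I)\wedge R(\psi_2,I),\qquad R(\mathsf G_{I'}\psi,I)=R(\psi,I+I'),$$
and omit any operator $\mathsf G_{[0,0]}$. An operator $\mathsf F_{[c,c]}$ is treated as $\mathsf G_{[c,c]}$.

It remains to define $R(\mathsf F_{[c,c']}\psi,[a,b])$ for $c<c'$. If $a=b$, take $\mathsf F_{[a+c,a+c']}\psi^\flat$. Otherwise, cut $[a,b]$ into $\lceil2(b-a)/(c'-c)\rceil$ equal pieces, apply (4) with $\psi^\flat$ to each piece, and take the conjunction. In both cases the number of copies of $\psi^\flat$ is the multiplicity. Lemma 1 completes the proof. ∎

**Example (continued).** The construction gives
$$\varphi_{d+1}^\flat=\mathsf F_{[0,10]}\Big(\mathsf F_{[130,150]}(\mu\wedge\varphi_d^\flat)\wedge\mathsf F_{[140,160]}(\mu\wedge\varphi_d^\flat)\Big).$$
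The tree of $\varphi_d^\flat$ has $2^{d+1}-2$ leaves and $3(2^d-1)$ temporal fragments.

### B. Test trajectories

A set $X$ is *upward closed in* an interval $J$ if $x\in X\cap J$, $y\in J$ and $y\ge x$ imply $y\in X$.

**Lemma 3.** For every admissible encoding there is an interval $J=[\alpha,\beta]$, with $\alpha<0\le\beta$ and $\beta-\alpha\le1$, such that the encoding is $\beta$-complete and the sets of all its conditions are upward closed in $J$.

*Proof.* In case (B), take $J=[-\frac12,\frac12]$. In case (A), take $J=[-\eta,0]$. For small $\eta>0$, each of the finitely many sets meets $J$ in $\emptyset$, $\{0\}$ or $J$. ∎

Fix such a $J$. For a set of times $V$, define
$$\boldsymbol x_V(t)=\beta-(\beta-\alpha)\min\{1,\operatorname{dist}(t,V)\}.\tag{5}$$
This function is $1$-Lipschitz, so it is a trajectory of (1). It equals $\beta$ on $V$, and it equals $\alpha$ at distance $1$ or more from $V$.

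A *cell* is an interval $150s+[-25,25]$ with $s\ge1$ an integer. A *schedule* is a finite set of points that lie in cells and are at least $2$ apart. For $q=1,\dots,d+1$, define the schedule
$$E_q=\{150\ell\pm r_q(\ell):1\le\ell\le d\},\qquad r_q(\ell)=\begin{cases}0,&\ell<q,\\15,&\ell=q,\\25,&\ell>q.\end{cases}\tag{6}$$
We call $\ell$ the *level* of a point. For $q\le d$, the schedule $E_q$ is a sequence of visits that splits in two at level $q$. The schedule $E_{d+1}$ never splits.

**Lemma 4.** If $o\ge0$ and $o+E_q\subseteq V$, then $\rho(\varphi_d,\boldsymbol x_V,o)\ge\beta$.

*Proof.* Regard $o$ as the point of level $0$, and let $s$ be a point of level $\ell<d$. We check that every window $s+\tau+[130,160]$ with $\tau\in[0,10]$ contains a point of level $\ell+1$.

If $\ell+1\ne q$, there is such a point in $s+[140,160]$, and it serves every $\tau$. If $\ell+1=q$, then $s+135$ serves $\tau\le5$ and $s+165$ serves $\tau\ge5$. Since $\boldsymbol x_V=\beta$ on $V$, the claim follows by downward induction on $\ell$. ∎

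### C. Lower bound for one branch

Fix an origin $o\in150\mathbb N$ and a network whose sets $X_1,\dots,X_n$ are upward closed in $J$. Let $V_1,\dots,V_{d+1}$ be schedules with
$$V_q\cap[o+125,\ o+150d+25]=o+E_q.\tag{7}$$
Suppose that the network accepts each $\boldsymbol x_{V_q}$, and fix a solution $t^q$ witnessing this.

Call condition $k$ *active* if $\alpha\notin X_k$. An inactive condition has $J\subseteq X_k$. An active condition has $\beta\in X_k$, and under $t^q$ its interval lies in the set where $\operatorname{dist}(\cdot,V_q)<1$. Hence there is a unique point $p^k_q\in V_q$ with
$$[t^q_{i_k},t^q_{j_k}]\subseteq(p^k_q-1,\ p^k_q+1).\tag{8}$$
Write $p^k=(p^k_1,\dots,p^k_{d+1})$.

**Definition 4 (Address).** An active condition $k$ has *level* $\ell\in\{1,\dots,d\}$ if all entries of $p^k$ lie in the cell centered at $o+150\ell$. Its offsets $e_q=p^k_q-o-150\ell$ then satisfy
$$|e_q|=25\ \ (q<\ell),\qquad |e_\ell|=15,\qquad e_q=0\ \ (q>\ell).\tag{9}$$
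Its *address* is the word $(\operatorname{sign}e_1,\dots,\operatorname{sign}e_\ell)$.

A condition has at most one address. We now show that soundness forces every address to occur.

**Proposition 1.** In the above setting, suppose that every trajectory of (1) accepted by the network satisfies $\varphi_d$ at time $o$. Then every word $\sigma\in\{-1,1\}^h$ with $1\le h\le d$ is the address of some condition.

*Proof.* Suppose that $\sigma$ is not an address. We combine the $d+1$ solutions into a new one, and use it to accept a trajectory that violates the formula.

*Step 1: A map that preserves the constraints.* Let $\operatorname{op}_q$ be $\max$ if $\sigma_q=-1$, and $\min$ if $\sigma_q=1$. For $z\in\mathbb R^{d+1}$, define
$$\Lambda(z)=\operatorname{op}_1\big(z_1,\operatorname{op}_2(z_2,\dots,\operatorname{op}_h(z_h,z_{d+1})\dots)\big),$$
$$\Phi(z)=\min\Big\{\max\big\{\Lambda(z),\ \max_q z_q-50\big\},\ \min_q z_q+50\Big\}.\tag{10}$$
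The map $\Phi$ is nondecreasing in each entry and satisfies $\Phi(0)=0$. Adding a constant $c$ to all entries adds $c$ to $\Phi$.

Put $t_i^*=\Phi(t_i^1,\dots,t_i^{d+1})$. Then $t_0^*=0$. If $t_j^q\le t_i^q+c$ for all $q$, then $t_j^*\le t_i^*+c$. Thus $t^*$ solves the constraints.

*Step 2: An accepted trajectory.* Let $W=\{\Phi(p^k):k\text{ active}\}$ and $\boldsymbol y=\boldsymbol x_{W+[-1,1]}$. By (8) and the properties of $\Phi$, the interval of an active condition $k$ under $t^*$ lies in $\Phi(p^k)+[-1,1]$. On this interval $\boldsymbol y=\beta\in X_k$. The inactive conditions hold because $\boldsymbol y$ takes values in $J$.

Since $\Phi(z)\ge\min_qz_q$, we have $W\subseteq[125,\infty)$. Hence $\boldsymbol y(0)=\alpha=\boldsymbol x_{V_1}(0)\in X_0$, and the network accepts $\boldsymbol y$. Along $\boldsymbol y$, the predicate $\mu$ can hold only at distance less than $2$ from $W$.

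*Step 3: The location of $W$.* We claim that, for $1\le\ell\le h$,
$$(W-o-150\ell)\cap(-25,25)\subseteq\begin{cases}\{0,\,-15\sigma_\ell\},&\ell<h,\\ \{-15\sigma_h\},&\ell=h.\end{cases}\tag{11}$$

If $p^k$ has entries in different cells, its largest and smallest entries differ by at least $100$. Then $\Phi(p^k)=\min_qp^k_q+50$. This number lies in $150\mathbb N+[25,75]$, so it is not in the interior of any cell.

If all entries lie in one cell, they differ by at most $50$. Then $\Phi(p^k)=\Lambda(p^k)$, which lies in that cell. So only conditions of level $\ell$ contribute to (11), and each contributes the offset $\Lambda(e)$.

We evaluate $\Lambda(e)$ from the inside out, using (9).

- The initial value is $e_{d+1}=0$, and the operations with $q>\ell$ leave it at $0$.
- Operation $\ell$ returns $0$ if $\operatorname{sign}e_\ell=\sigma_\ell$, and it returns $-15\sigma_\ell$ otherwise.
- An operation with $q<\ell$ leaves the current value unchanged if $\operatorname{sign}e_q=\sigma_q$, and it replaces the value by $-25\sigma_q$ otherwise.

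Therefore $\Lambda(e)\in\{0,-15\sigma_\ell,-25,25\}$, and $\Lambda(e)=0$ only if the address is $(\sigma_1,\dots,\sigma_\ell)$. Since $\sigma$ is not an address, (11) follows.

*Step 4: The formula fails.* We show by downward induction on $\ell=h,\dots,1$ that $\varphi_{d-\ell+1}$ is false along $\boldsymbol y$ at every time $s$ with $|s-o-150(\ell-1)|<2$.

For the outermost $\mathsf G_{[0,10]}$, choose $\tau=0$ if $\sigma_\ell=-1$, and $\tau=10$ if $\sigma_\ell=1$. Relative to $o+150\ell$, the window $s+\tau+[130,160]$ lies in $(-22,12)$ in the first case and in $(-12,22)$ in the second. A point of $W$ at distance less than $2$ from the window thus has offset in $(-24,14)$ or $(-14,24)$, respectively. By (11), that offset must be $0$.

For $\ell=h$ there is no such point, so $\mu$ is false throughout the window. For $\ell<h$, every time in the window at which $\mu$ holds is at distance less than $2$ from $o+150\ell$. There $\varphi_{d-\ell}$ is false by the induction hypothesis. This completes the induction.

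Taking $\ell=1$ and $s=o$ shows that the accepted trajectory $\boldsymbol y$ violates $\varphi_d$ at time $o$, a contradiction. ∎

**Theorem 2.** Consider the system (1). For every $d\ge1$, the least size of an admissible single-branch encoding of $\varphi_d$ is exactly
$$2^{d+1}-2.$$
This holds in each of the cases (A) and (B).

*Proof.* The leaves of $\varphi_d^\flat$ form an exact network of this size, with $X_0=\mathbb R$ and all other sets equal to $[0,\infty)$. It satisfies both (A) and (B).

Conversely, take an admissible network, and choose $J$ by Lemma 3. By Lemma 4, the network accepts every $\boldsymbol x_{E_q}$. Proposition 1 with $o=0$ and $V_q=E_q$ gives $\sum_{h=1}^d2^h=2^{d+1}-2$ distinct conditions. ∎

**Remark 2.** The bound does not come from large time constants or from a need for many visits. The horizon of $\varphi_d$ is $170d$, and the proof uses only $d+1$ satisfying trajectories, each with at most $2d$ visits. The cost arises because one network must accept all of them while remaining sound.

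### D. Lower bound for several branches

An encoding could assign the $d+1$ test trajectories to different branches. Repeating the task makes this expensive. Define
$$\Psi_{d,M}=\bigwedge_{i=0}^{M-1}\mathsf G_{[o_i,o_i]}\varphi_d,\qquad o_i=150\,d\,i.$$
Theorem 1 gives an exact single-branch encoding of $\Psi_{d,M}$ of size $2M(2^d-1)$.

**Theorem 3.** Consider the system (1), and let $d,M\ge1$. Every admissible encoding of $\Psi_{d,M}$ has at least $2^{M/(2d)}$ branches of positive size, or it has a branch of size greater than $M(2^d-1)$. In particular, for $M=8d^2$, the least size $S$ of an admissible encoding satisfies
$$M(2^d-1)\le S\le 2M(2^d-1).$$

*Proof.* Choose $J$ by Lemma 3. For each $(q_0,\dots,q_{M-1})\in\{1,\dots,d+1\}^M$, form the trajectory (5) with schedule $\bigcup_i(o_i+E_{q_i})$. By Lemma 4, the encoding accepts all these test trajectories.

A branch that accepts one of them has positive size. Otherwise it would also accept the constant trajectory $\alpha$, which violates the formula.

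Call an index $i$ *full* for a branch if, for every $q$, the branch accepts some test trajectory with $q_i=q$. Suppose first that each branch has at most $M/2$ full indices. At each of the remaining indices it excludes some value of $q_i$. The fraction of test trajectories that it accepts is therefore at most
$$\Big(\frac d{d+1}\Big)^{M/2}\le2^{-M/(2d)}.$$
This gives the first alternative.

Now suppose that some branch has more than $M/2$ full indices. Fix one test trajectory that it accepts, with indices $\bar q_i$ and solution $\bar t$. For each full index $i$, apply Proposition 1 with $o=o_i$. Use the fixed trajectory and $\bar t$ for $q=\bar q_i$. For every other $q$, use any accepted test trajectory with $q_i=q$. These schedules satisfy (7).

We obtain $2^{d+1}-2$ conditions whose intervals under $\bar t$ lie in $[o_i+124,\ o_i+150d+26]$. These ranges are disjoint for different $i$, so the corresponding conditions are distinct. The branch thus has size greater than $M(2^d-1)$.

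Finally, for $M=8d^2$ we have $2^{M/(2d)}=8^d\,2^d\ge M2^d$. Both alternatives then give the stated lower bound on $S$. ∎

The formula $\Psi_{d,8d^2}$ has $O(d^3)$ operators. Hence no rewriting into top-layer form that yields admissible encodings can keep the number of temporal fragments polynomial.

### E. Disjunctions below the top layers

We use the following theorem of Karchmer and Wigderson [17]. Let $\Gamma$ be a nonconstant monotone Boolean function. Alice holds an assignment with $\Gamma=1$, and Bob holds one with $\Gamma=0$. Suppose that a deterministic protocol of at most $C$ bits always lets them agree on a variable that is $1$ for Alice and $0$ for Bob. Then $\Gamma$ has a formula of depth at most $C$ over binary $\wedge$ and $\vee$.

**Theorem 4.** Let $\varphi$ be a disjunction-free formula (2) with $K$ nodes, integer time bounds and horizon $H$. Suppose that $t\mapsto g_\mu(\boldsymbol x(t))$ is $L$-Lipschitz, with $L>0$, for all predicates and trajectories. For $\varepsilon>0$, put $m=K(H\lceil KL/\varepsilon\rceil+1)$. Then $\varphi$ has a sound and $\varepsilon$-complete sTLT with $2^{O(\log^2m)}$ nodes. It is the tree of an $\wedge,\vee$-combination of formulas $\mathsf F_{[t,t]}(g_\mu\ge\varepsilon/2)$.

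*Proof. Step 1: Sampling.* Use the time grid of step $\delta=1/\lceil KL/\varepsilon\rceil$. A *run* is a nonempty set of consecutive grid points. Assign a run $D_\psi$ to each node $\psi$, starting from $D_\varphi=\{0\}$. A conjunction passes its run to its arguments. A temporal operator with interval $[a,b]$ passes on the grid points of $D_\psi+[a,b]$. Then $\sum_\psi|D_\psi|\le m$.

The robustness of each subformula is $L$-Lipschitz in time. Restricting one temporal maximum or minimum to the grid adds an error of at most $L\delta/2$. The sampled robustness $\rho^\delta$ of $\varphi$ therefore satisfies $|\rho^\delta-\rho|\le KL\delta/2\le\varepsilon/2$.

Introduce a Boolean variable for each leaf $\mu$ and each $t\in D_\mu$. Let $\Gamma$ be the sampled truth value of $\varphi$, which is a nonconstant monotone function of these variables. If each variable records whether $g_\mu(\boldsymbol x(t))\ge\varepsilon/2$, then $\Gamma=1$ exactly when $\rho^\delta\ge\varepsilon/2$. Hence
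$$\rho\ge\varepsilon\ \Rightarrow\ \Gamma=1\ \Rightarrow\ \rho\ge0.$$
By Lemma 1, it suffices to find a monotone formula for $\Gamma$ of depth $O(\log^2m)$.

*Step 2: Failure has a short derivation.* A *claim* $(\psi,I)$, with $I\subseteq D_\psi$ a run, states that the sampled $\psi$ is false throughout $I$. There are at most $m^2$ claims.

Fix Bob's assignment. A *gap* of $\psi$ is a maximal run in $D_\psi$ on which $\psi$ is false. If $[l,r]$ is a gap of an argument of $\psi$, its *shadow* consists of the points of $D_\psi$ in
$$[l,r],\qquad[l-a,\,r-b],\qquad[l-b,\,r-a],$$
according as the operator of $\psi$ is $\wedge$, $\mathsf F_{[a,b]}$ or $\mathsf G_{[a,b]}$. An interval with reversed endpoints is empty. Under every assignment, if the argument is false on $[l,r]$, then $\psi$ is false on the shadow.

For a non-leaf $\psi$, each gap is the union of the shadows that it contains, and each nonempty shadow lies in exactly one gap. Order the shadows in a gap by their left endpoints. Their successive unions are runs, so the claim for the gap can be derived by adding one shadow at a time. The claim for a gap of a predicate can be derived by adding one instant at a time.

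There are at most $m$ gaps, and each is used at most once. We obtain a derivation tree with root $(\varphi,\{0\})$, with $O(m)$ nodes, and with at most two children per node. Its leaves are claims $(\mu,\{t\})$ that are true for Bob. Every other claim follows from its children under every assignment.

*Step 3: The protocol.* Bob maintains a connected part of his tree with two properties. Its top claim is false for Alice, and the claims at all children that have been cut off from it are true for Alice. Initially this part is the whole tree.

While the part has $s\ge2$ nodes, some edge splits it into two pieces of size at most $3s/4$. Bob names the claim at the lower end of that edge, and Alice reports whether it is true for her. Bob keeps the lower piece if it is false, and the upper piece otherwise. Both properties are preserved.

After $O(\log m)$ rounds of $O(\log m)$ bits, one node remains. It is false for Alice while all its children are true for her, so it is a leaf. Bob names its variable, which is $1$ for Alice and $0$ for him. The theorem of [17] now gives the required formula. ∎

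**Remark 3.** Apply Theorem 4 to $\Psi_{d,8d^2}$ on (1), with $\varepsilon=\frac12$. The resulting tree has $2^{O(\log^2d)}$ nodes, and all its sets are upward half-lines. By Theorem 3, a tree with the same guarantees, the same kind of sets, and $\vee$ only in its top layers has at least $8d^2(2^d-1)$ temporal fragments. This is a statement about representation size, since a controller would still have to resolve the inner disjunctions.

## IV. Case Studies

### A. Single integrator model

We trace the lower bound for $d=2$. The table lists visit times for the six leaves of $\varphi_2^\flat$ under the three test schedules. The last column applies (10) with $\sigma=(-1,1)$. On these rows it equals $\max\{z_1,\min\{z_2,z_3\}\}$.

| Address | $E_1$ | $E_2$ | $E_3$ | $\Phi$ |
|---|---|---|---|---|
| $-$ | 135 | 150 | 150 | 150 |
| $+$ | 165 | 150 | 150 | 165 |
| $--$ | 275 | 285 | 300 | 285 |
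| $-+$ | 275 | 315 | 300 | 300 |
| $+-$ | 325 | 285 | 300 | 325 |
| $++$ | 325 | 315 | 300 | 325 |

The row $-+$ appears redundant, because the other rows already list every visit of every test schedule. Suppose that it is removed. Any difference constraints that admit the three test columns also admit the last one. The network then accepts a trajectory that meets $\mu$ only at times $150$, $165$, $285$ and $325$.

The window $[130,160]$ contains only the visit at $150$. That visit requires another one in $[290,320]$, and there is none. So the reduced network is unsound.

### B. Clock model

On the integrator, a controller may satisfy $\varphi_d$ simply by staying in $[0,\infty)$. Theorem 2 therefore does not bound the cost of finding one trajectory for one given system. Its proof does constrain synthesis methods whose rewriting is independent of the dynamics, as the rewriting in [5] is.

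Suppose that such a method turns $\varphi_d$ into one network, with no restriction on the initial state, all of whose conditions require $\mu$. Suppose also that, for all systems and predicate functions, the network is sound and accepts some trajectory whenever $\varphi_d$ is satisfiable from the given initial state.

Consider the clock $\dot z=1$, $z(0)=0$, with $g_\mu(z)=\boldsymbol x_{E_q}(z)$ and $J=[-1,0]$. Its only trajectory satisfies $\varphi_d$ by Lemma 4, so the network accepts it. The predicate holds at the same times along this trajectory as along $\boldsymbol x_{E_q}$ in (1). The same network, read on (1), therefore accepts every $\boldsymbol x_{E_q}$. By Proposition 1, it has at least $2^{d+1}-2$ conditions.

## V. Conclusions

With shared offsets, the sTLT can be made exact for all formulas built from predicates, conjunction, "eventually" and "always". On the family (3), the resulting $2^{d+1}-2$ invariance conditions are optimal among admissible single-branch encodings. On a repeated version of the task, top-layer disjunctions save at most a factor of two, whereas inner disjunctions together with a margin give quasi-polynomial size.

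Two questions remain open. The first is whether an exponential lower bound holds for general polyhedral timing constraints, which the formalism of [9] permits and which need not be preserved by (10). The second is whether the quasi-polynomial size in Theorem 4 is necessary.
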